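# Temporal trends over unknown spatial clusters: Location-wise minimax rates on bounded-degree graphs without separation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pooling the observations of a spatial cluster should sharpen the estimate of its temporal trend, but the cluster is unknown and may be impossible to recover. We study $n$ locations observed at $T$ common random times. The clusters are connected in a graph of bounded degree, and each has a mean curve with $d$ bounded derivatives. The errors have four moments, mix geometrically in time, and have a known dependency graph of bounded degree in space. We construct an estimator whose squared $L_2$ risk at every location is at most a constant times

$$(mT)^{-2d/(2d+1)}+T^{-1}\log\big(e+\min\{\log(n/m),T\}\big),$$

where $m$ is the unknown size of that location's cluster. The bound holds for all $n$, for clusters of any shape, and without separation between the curves. For $m\le n/6$ and large $T$, we prove a matching lower bound on a tree of maximum degree four. Guarantees for trend detection and cluster identification follow by thresholding. The estimator searches over exponentially many connected sets, and we do not claim computational efficiency.

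**KEYWORDS**

aggregation, minimax rate, spatial clustering, spatial-temporal data, temporal trend detection

## 1 | INTRODUCTION

Monitoring networks in climatology, epidemiology and environmental science often produce short records at many sites. A single record says little about the local trend, so analysts group neighboring sites that behave alike and estimate a common curve. For example, Wang and Zhang (2024) analyzed annual precipitation at 660 stations with 20 observations each. In this paper, we ask how much an individual site can gain from such grouping.

Consider the model

$$y(\mathbf s_i,t_l)=g_i(t_l)+\epsilon_{il},\qquad i=1,\dots,n,\quad l=1,\dots,T, \tag{1}$$

where $g_i=\mu_i+f_i$ is the sum of an intercept and a centered trend. Locations with the same curve form a cluster, and each cluster is connected in a given spatial graph. We want to estimate every $g_i$, decide whether $f_i=0$, and identify the clusters.

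The Scanner estimator of Wang and Zhang (2024) combines a group sparsity penalty with a spanning-tree fusion penalty, following Li and Sang (2019) and Zhang et al. (2024). Their Theorems 1 and 2 give selection consistency and the error $O_p(\sqrt{J/T}+J^{-d})$ with $J$ spline functions. They assume that $n$ is fixed, that nonzero trends are bounded away from zero, and that the gaps between clusters exceed this error. The best choice of $J$ gives the squared error $T^{-2d/(2d+1)}$, which one location attains on its own. The theorems therefore show no gain from pooling.

Such gains are known in three forms. The first relies on recovering the partition. Vogt and Linton (2017, 2020) classify regression curves in large panels, and Duan and Wang (2023) and Chen and Mukherjee (2026) obtain pooled rates in clustered multi-task models. These arguments need separated groups. Chakraborty and Maity (2026) study the cost of weak separation in transfer learning. The second form avoids separation but controls a total error, as in Gao et al. (2016) for clustered matrices and Fan and Guan (2018) for signals on graphs. A total error says little about a specified location, particularly one on a boundary.

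The third form, which is closest to ours, is due to Blanchard et al. (2024). They bound the risk of each of many mean vectors without assuming separation or a graph, and their methods are computationally practical. In dimension $J$, their neighbor test resolves squared distances down to a fraction of order $(\log n)/\sqrt J$ of the single-sample risk. For curves, this resolution and the spline bias together are of order at least $\sqrt J/T+J^{-2d}\gtrsim T^{-4d/(4d+1)}$, however large the cluster is.

We determine the location-wise minimax rate over graphs of bounded degree. Define

$$R(m)=(mT)^{-2d/(2d+1)}+\frac{\Gamma(m)}{T},\qquad \Gamma(m)=\log\big(e+\min\{\log(n/m),T\}\big). \tag{2}$$

Under the conditions of Section 3, one estimator has risk $O\{R(m_i)\}$ at every location $i$, where $m_i$ is the size of its cluster. We keep the design, smoothness and temporal conditions of Wang and Zhang (2024), and remove their fixed $n$, their minimum trend size and their cluster gap. Our additional assumptions are uniform constants and bounded degrees for the spatial and dependency graphs. These hold automatically when $n$ is fixed. The second term of (2) is at most of order $(\log T)/T$, so for large clusters the rate is polynomially faster than both $T^{-2d/(2d+1)}$ and $T^{-4d/(4d+1)}$. For $m\le n/6$ and large $T$, we show that $R(m)$ cannot be improved on a suitable tree. To our knowledge, neither bound, nor the iterated logarithm in them, has appeared before.

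Several ingredients are borrowed. Our aggregation step is a median version of $Q$-aggregation (Dai et al., 2012; Lecué & Rigollet, 2014). Medians were used for heavy-tailed aggregation by Mendelson (2017) and Mourtada et al. (2022). The use of a short list of candidate means comes from list-decodable estimation (Charikar et al., 2017; Diakonikolas et al., 2018), and we build the list with the sleeping experts of Freund et al. (1997). The lower bound uses a second-moment calculation over tree paths, as in Arias-Castro et al. (2008). Our contributions are the list for connected sets, the recursion that carries its accuracy to a single location, and the multiscale construction showing that the recursion's loss is necessary.

Section 2 describes the estimator, Section 3 states its properties, and Section 4 concludes. All proofs are in the Supporting Information at the end of the paper.

## 2 | METHODOLOGY

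We set up the spline fits in Section 2.1 and describe two subroutines in Section 2.2. Section 2.3 assembles the estimator, and Section 2.4 discusses its hyper-parameters.

### 2.1 | The model and pooled fits

Label the locations $1,\dots,n$, and let $\mathcal C_i=\{j:g_j=g_i\}$ and $m_i=|\mathcal C_i|$. The spatial graph $\mathcal G$ has maximum degree at most $\Delta$. A second graph $\mathcal D$, of maximum degree at most $D$, records which errors may be dependent. Fix a coloring with $D+1$ colors in which $\mathcal D$-neighbors have different colors.

Write $\|\cdot\|$ for the norm of $L_2[0,1]$, and let $\langle u,v\rangle_T=T^{-1}\sum_l u(t_l)v(t_l)$, with norm $\|\cdot\|_T$. Let $\mathbb S_J$ be the splines of degree $d$ on $J$ equal subintervals. Let $J_*$ be the least power of two that is at least $T^{1/(2d)}$, and put $\mathbb H=\mathbb S_{J_*}$. With $c_1,c_2$ the bounds on the design density, define the event

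$$\Omega=\{\tfrac12c_1\|u\|^2\le\|u\|_T^2\le 2c_2\|u\|^2\text{ for all }u\in\mathbb H\}.$$

Outside $\Omega$ we set $\hat g_i=0$. On $\Omega$, all projections and balls in $\mathbb H$ refer to $\|\cdot\|_T$.

Let $X_j\in\mathbb H$ be the least squares fit to the data at location $j$. Let $J(N)$ be the least power of two that is at least $\min\{(NT)^{1/(2d+1)},T^{1/(2d)}\}$. The *pooled fit* $P_B$ of a set $B$ is the projection of $|B|^{-1}\sum_{j\in B}X_j$ onto $\mathbb S_{J(|B|)}$.

From now on, fix the target location $i$, and put

$$\Lambda=2(D+1),\qquad \kappa=\{2(\Delta+1)^2\}^{\Lambda},\qquad \delta=(2\kappa^2)^{-2}.$$

Let $\mathcal B(N)$ be the family of one-colored sets of $N$ locations that lie in some $\mathcal G$-connected set containing $i$ and having at most $\Lambda N$ elements. We call its members *blocks*.

### 2.2 | Aggregation and candidate lists

Take candidates $\mathcal U=\{u_1,\dots,u_M\}\subset\mathbb H$ and a set $B$ of odd size. For a probability vector $w$, let $u_w=\sum_aw_au_a$, and define

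$$Z_{ab}=\operatorname*{median}_{j\in B}\big(\|X_j-u_a\|_T^2-\|X_j-u_b\|_T^2\big),$$

$$\Phi(w,b)=\sum_aw_a\Big\{Z_{ab}+\tfrac12\|u_a-u_b\|_T^2-\|u_a-u_w\|_T^2\Big\}. \tag{3}$$

We set $\operatorname{Agg}(\mathcal U,B)=u_{\hat w}$, where $\hat w$ minimizes $\max_b\Phi(w,b)$. This is a convex program. Here and below, ties are broken by a fixed measurable rule.

The second subroutine reduces exponentially many pooled fits to a short list.

**Algorithm 1. The list $\mathcal L(N,F)$**

**Input:** an integer $N\ge9$ and a set $F$ of excluded locations.

1. Call each $S\in\mathcal B(2N)$ that is disjoint from $F$ an *expert*. Its $N$ smallest labels form its *head*, and the others form its *tail*. Its center $u_S$ is the pooled fit of its head. Its initial weight is $\kappa^{-2N}$. If there is no expert, return the empty list.
2. For $j=1,\dots,n$, call the experts whose tail contains $j$ *active*. If there are any, let $p_j$ be their normalized weights. An active expert $S$ *wins* round $j$ if
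$$p_j\{S':\|X_j-u_{S'}\|_T\le\|X_j-u_S\|_T\}\le\delta,$$
and *loses* it otherwise. Multiply the weights of winners by $1/(2\delta)$ and those of losers by $1/2$.
3. Let $\nu$ be the measure on $\mathbb H$ that puts mass $\sum_jp_j(S)$ at $u_S$ for each expert $S$. For each center $u$, let $r(u)$ be the least radius for which the closed ball around $u$ has $\nu$-mass at least $\delta N/8$.
4. Scan the centers in increasing order of $r(u)$. Keep a center if its ball is disjoint from the balls of all centers already kept. Return the kept centers.

### 2.3 | The estimator

A *chain* is a sequence $(B_0,\dots,B_k)$ with $B_0=\{i\}$ and $B_r\in\mathcal B(3^r)$, in which each $B_r$ is disjoint from $F(B_0,\dots,B_{r-1})$. Here $F(\cdot)$ denotes the union of the listed blocks and their $\mathcal D$-neighbors. We attach a curve to every chain, starting from the longest ones.

**Algorithm 2. The curve $\operatorname{Fit}(B_0,\dots,B_k)$**

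Put $F=F(B_0,\dots,B_k)$ and return $\operatorname{Agg}(\mathcal U,B_k)$, where $\mathcal U$ consists of:

1. the zero function;
2. $P_B$ and $\operatorname{Fit}(B_0,\dots,B_k,B)$, for every $B\in\mathcal B(3^{k+1})$ disjoint from $F$;
3. the elements of $\mathcal L(N,F)$, for every power of three $N$ with $\max\{9,\,n\exp(-3^k)\}\le N\le n$.

The estimator $\hat g_i$ is the projection of $\operatorname{Fit}(\{i\})$ onto the closed ball with center $P_{\{i\}}$ and radius $\tau_T=C_0T^{-d/(2d+1)}$. This last step protects locations whose clusters are very small.

For trend detection, fix $\lambda>0$ and set

$$\hat\mu_i=\langle\hat g_i,1\rangle_T,\qquad \hat f_i=(\hat g_i-\hat\mu_i)\,\mathbf 1\{\|\hat g_i-\hat\mu_i\|>\lambda\}.$$

For cluster identification, keep an edge $(i,i')$ of $\mathcal G$ if $\|\hat g_i-\hat g_{i'}\|\le\lambda$, and report the connected components.

### 2.4 | Hyper-parameter selection

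The constant $C_0$ must satisfy (S4) below, which involves only the constants in the conditions of Section 3. The estimator $\hat g_i$ thus uses those constants and the two graphs. It uses neither the number of clusters nor their sizes. The threshold $\lambda$ affects only trend detection and cluster identification.

## 3 | THEORETICAL PROPERTIES

Let $\mu_i=\mathbb E g_i(t_1)$ and $f_i=g_i-\mu_i$, and assume $T\ge2$. We use the following conditions.

(C1) The times $t_1,\dots,t_T$ are independent, with a common density on $[0,1]$ that lies between $c_1>0$ and $c_2<\infty$.

(C2) Given the times, $\mathbb E\epsilon_{il}=0$ and $\mathbb E\epsilon_{il}^4\le M_1$, and each sequence $(\epsilon_{il})_l$ is $\alpha$-mixing with $\alpha(s)\le M_2\rho^s$, where $0<\rho<1$.

(C3) Each $g_i$ is $d\ge1$ times continuously differentiable, and $\max_{0\le r\le d}\|g_i^{(r)}\|_\infty\le L$.

(C4) Each cluster is connected in $\mathcal G$, whose maximum degree is at most $\Delta$.

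(C5) Given the times, the errors on two disjoint sets of locations are independent whenever no edge of $\mathcal D$ joins the sets. The maximum degree of $\mathcal D$ is at most $D$.

Conditions (C1)–(C3) and the connectivity in (C4) are those of Wang and Zhang (2024), with uniform constants and with the error condition read conditionally on the times. For fixed $n$, we may take $\Delta=D=n-1$, so that arbitrary spatial dependence is allowed. For growing $n$, some restriction such as (C5) is needed, because pooling cannot remove an error shared by all locations.

Below, $C$ and $c$ are positive constants that depend only on $d,L,c_1,c_2,M_1,M_2,\rho,\Delta,D$ and $C_0$. Put

$$\sigma^2=M_1^{1/2}\Big(1+\frac{16M_2^{1/2}}{1-\rho^{1/2}}\Big),\qquad \psi(N)=(NT)^{-2d/(2d+1)}+T^{-1}.$$

The two lemmas assume (C1)–(C5) and are conditional on a design in $\Omega$. In them, $\theta\in\mathbb H$ is the least squares fit to the noiseless values $g_i(t_1),\dots,g_i(t_T)$.

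**Lemma 1.** *Let $B\subset\mathcal C_i$ be one-colored and of odd size $N$, and let $A\ge1$. Let $\mathcal U\subset\mathbb H$ be a nonempty set of at most $A^N$ candidates that is independent of the data on $B$. Then*

$$\mathbb E\|\operatorname{Agg}(\mathcal U,B)-\theta\|_T^2\le\mathbb E\min_{u\in\mathcal U}\|u-\theta\|_T^2+16A^4\sigma^2/T.$$

The leading constant one matters because we apply the lemma repeatedly. Errors then add along a chain instead of multiplying.

**Lemma 2.** *For a fixed set $F$, the list $\mathcal L(N,F)$ depends only on the data outside $F$ and has at most $8n/(\delta N)$ elements. If $\mathcal C_i\setminus F$ contains a member of $\mathcal B(2N)$, then*

$$\mathbb E\min_{u\in\mathcal L(N,F)}\|u-\theta\|_T^2\le C\psi(N).$$

A list of order $n/N$ therefore retains the accuracy of pooling $N$ locations. A block of about $\log(n/N)$ locations can choose from this list, and a chain reaches such a block in about $\log\log(n/N)$ steps. This gives the main result.

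**Theorem 1.** *Suppose that (C1)–(C5) hold. Then, for all $n\ge1$, all $T\ge2$ and every location $i$,*

$$\mathbb E\|\hat g_i-g_i\|^2\le C\,R(m_i).$$

The first term of $R(m_i)$ is the nonparametric rate for the pooled sample of the cluster. Once $m_i\ge T^{1/(2d)}$, the risk is $O\{\Gamma(m_i)/T\}$. If the cluster also contains a fixed fraction of the locations, the risk is $O(1/T)$. The theorem covers boundary locations and thin clusters, and the other clusters may be arbitrarily small, numerous or similar to $\mathcal C_i$.

For the lower bound, let $\Theta(\mathcal G,m)$ be the set of $(g_1,\dots,g_n)$ that satisfy (C3) and whose clusters are all connected in $\mathcal G$ and of size at least $m$.

**Theorem 2.** *Let the times be uniform, and let the errors be independent standard normal variables that are independent of the times. There are $c>0$ and $T_0$, depending only on $d$ and $L$, such that the following statements hold for $1\le m\le n/6$ and $T\ge T_0$.*

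1. *There are a tree $\mathcal G$ on the $n$ locations, of maximum degree at most four, and a location $i$ such that*
$$\inf_{\tilde g}\sup_{\Theta(\mathcal G,m)}\mathbb E\|\tilde g-g_i\|^2\ge c\,R(m).$$
2. *For the same $\mathcal G$ and $i$, consider testing $f_i=0$ against $\|f_i\|^2\ge c\,\Gamma(m)/T$ over $\Theta(\mathcal G,m)$. The two worst-case error probabilities of any test sum to at least $1/2$.*
3. *If $\mathcal G$ is the complete graph, the minimax risk in part 1 is at least $c\min\{\log(n/m),T^{1/(2d+1)}\}/T$.*

Theorem 1 and part 1 identify $R(m)$ as the minimax rate in the worst case over graphs of bounded degree. Part 3 is the familiar cost of choosing among $n/m$ curves (Tsybakov, 2003). It shows that the improvement from a logarithm to an iterated logarithm comes from the spatial graph.

**Corollary 1.** *Suppose that (C1)–(C5) hold. For every $\lambda>0$ and every location $i$:*

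1. *$\mathbb E(\hat\mu_i-\mu_i)^2\le CR(m_i)$.*
2. *If $f_i=0$, then $\mathbb P(\hat f_i\ne0)\le CR(m_i)/\lambda^2$.*
3. *If $\|f_i\|\ge2\lambda$, then $\mathbb P(\hat f_i=0)\le CR(m_i)/\lambda^2$ and $\mathbb E\|\hat f_i-f_i\|^2\le CR(m_i)$.*
4. *An edge $(i,i')$ with $g_i=g_{i'}$ is deleted with probability at most $CR(m_i)/\lambda^2$. An edge with $\|g_i-g_{i'}\|\ge2\lambda$ is kept with probability at most $C\{R(m_i)+R(m_{i'})\}/\lambda^2$.*

For fixed $n$, take $\lambda\gg T^{-d/(2d+1)}$ below half of the smallest nonzero trend and half of the smallest cluster gap. A union bound then gives, for our estimator, the selection consistency, rate and cluster recovery in Corollaries 1 and 2 of Wang and Zhang (2024). For general $n$, parts 2 and 3 need no cluster gap. When $T^{1/(2d)}\le m\le n/6$, part 2 of Theorem 2 shows that their detection scale $\{\Gamma(m)/T\}^{1/2}$ is optimal in the worst case.

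## 4 | CONCLUSION

Under (C1)–(C5), a location can borrow the strength of its whole cluster even when that cluster cannot be recovered. The additional risk is at most of order $\Gamma(m)/T$, and this order is attained on a tree of bounded degree.

Some questions remain. Our estimator takes exponential time, and its constants grow quickly with $\Delta$ and $D$. We do not know whether (2) is attainable in polynomial time. Particular graphs, such as the square lattice, may allow a smaller second term. Finally, we have not adapted to unknown smoothness, and we do not claim that the detection scale in Corollary 1 is optimal for $m<T^{1/(2d)}$.

## SUPPORTING INFORMATION

### S1 | Preliminary results

**Splines and design.** We use two standard facts (de Boor, 2001). Every $u\in\mathbb S_J$ satisfies $\|u\|_\infty^2\le CJ\|u\|^2$. Every $g$ satisfying (C3) is within $C_dLJ^{-d}$ of $\mathbb S_J$ in the supremum norm, where $C_d$ depends only on $d$.

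The matrix Chernoff inequality (Tropp, 2012) has the following consequence. Let $b_1,\dots,b_T\in\mathbb R^q$ be independent, with $\mathbb Eb_lb_l^\top=I$ and $|b_l|^2\le K$. Then the eigenvalues of $T^{-1}\sum_lb_lb_l^\top$ lie in $[1/2,3/2]$, except with probability at most $2q\exp\{-T/(10K)\}$.

Apply this to a basis of $\mathbb H$ that is orthonormal under the design density. Then $q=J_*+d$ and $K\le CJ_*\le C\sqrt T$, so

$$\mathbb P(\Omega^c)\le C/T. \tag{S1}$$

In the rest of S1, in S2 and S3, and in Steps 1–3 of S4, we condition on a design in $\Omega$.

**Noise.** If $U$ and $U'$ are measurable with respect to $\sigma$-fields with mixing coefficient $\alpha$, then (Doukhan, 1994, Section 1.2.2)

$$|\operatorname{cov}(U,U')|\le8\alpha^{1/2}\|U\|_4\|U'\|_4,\qquad |\operatorname{cov}(U,U')|\le4\alpha\|U\|_\infty\|U'\|_\infty.$$

The first inequality bounds each absolute row sum of the covariance matrix of $(\epsilon_{jl})_l$ by $\sigma^2$. Hence, for $j\in\mathcal C_i$, we have $X_j=\theta+\xi_j$, where

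$$\mathbb E\xi_j=0,\qquad \mathbb E\langle\xi_j,u\rangle_T^2\le\sigma^2\|u\|_T^2/T\quad\text{for all }u\in\mathbb H. \tag{S2}$$

By (C5), the data at locations of one color are mutually independent. For a one-colored $B\subset\mathcal C_i$ of size $N$, the bias-variance decomposition therefore gives

$$\mathbb E\|P_B-\theta\|_T^2\le C_d^2L^2J(N)^{-2d}+\frac{\sigma^2\{J(N)+d\}}{NT}\le C\psi(N). \tag{S3}$$

**Lemma S1.** *We have $|\mathcal B(N)|\le\kappa^N$. If $m_i\ge\Lambda N$ and $|F|\le(D+1)N$, then $\mathcal C_i\setminus F$ contains a member of $\mathcal B(N)$.*

*Proof.* A connected set that contains $i$ and has at most $\Lambda N$ elements is the range of a walk of $2\Lambda N$ steps from $i$, if pauses are allowed. To see this, traverse a spanning tree of the set. There are at most $(\Delta+1)^{2\Lambda N}$ such walks, and each set has at most $2^{\Lambda N}$ subsets. This proves the first claim.

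By (C4), $\mathcal C_i$ has a connected subset of size $\Lambda N$ that contains $i$. At least $(D+1)N$ of its elements lie outside $F$, and some $N$ of these share a color. ∎

Let $J=J(1)$ and $q=J+d$. We require $C_0$ to be large enough that

$$\tau_T\ge C_dLJ^{-d}+(8\sigma^2q/T)^{1/2}. \tag{S4}$$

This is possible because $J\asymp T^{1/(2d+1)}$.

**Lemma S2.** *The variable $Y=(\|P_{\{i\}}-\theta\|_T-\tau_T)_+$ satisfies $\mathbb EY^2\le C/T$.*

*Proof.* Write $\epsilon_{il}=\epsilon_l'+\epsilon_l''$, where $\epsilon_l'$ is the centered version of $\epsilon_{il}\mathbf 1\{|\epsilon_{il}|\le T\}$. Then $|\epsilon_l'|\le2T$, $\|\epsilon'_l\|_4\le2M_1^{1/4}$ and $\mathbb E(\epsilon_l'')^2\le M_1/T^2$. The covariance matrix $\Sigma$ of $\epsilon'$ has norm at most $4\sigma^2$.

Let $Q$ be the $T\times T$ hat matrix of $\mathbb S_J$, and let $W=\epsilon'^\top Q\epsilon'$. By (S4),

$$Y\le T^{-1/2}\big(\sqrt W-\sqrt{8\sigma^2q}\big)_++\|\epsilon''\|_T.$$

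We have $\mathbb EW\le4\sigma^2q$ and

$$\operatorname{var}W=2\operatorname{tr}(Q\Sigma Q\Sigma)+\sum_{l_1,\dots,l_4}Q_{l_1l_2}Q_{l_3l_4}\operatorname{cum}(\epsilon'_{l_1},\dots,\epsilon'_{l_4}).$$

The trace term is at most $32\sigma^4q$. On $\Omega$,

$$\max_{l,l'}|Q_{ll'}|\le\max_lQ_{ll}=\max_l\sup_{u\in\mathbb S_J\setminus\{0\}}\frac{u(t_l)^2}{T\|u\|_T^2}\le\frac{CJ}{T}.$$

Sort the four indices, and let $h$ be their largest consecutive gap. Hölder's inequality bounds the cumulant by $C$. The cumulant is also a fixed polynomial in mixed moments, and it vanishes when the variables on the two sides of the gap are independent. Applying the second covariance inequality to each mixed moment bounds it by $CT^4\rho^h$.

At most $CT(h+1)^2$ quadruples have largest gap $h$, so the absolute cumulants sum to at most $CT\log^3T$. Since $J\le2T^{1/3}$,

$$\operatorname{var}W\le Cq+CJ^2(\log^3T)/T\le Cq.$$

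Finally, $(x-a)_+\le x^2/(4a)$ for $a>0$, so

$$\mathbb E\big(\sqrt W-\sqrt{8\sigma^2q}\big)_+^2\le\mathbb E(W-\mathbb EW-4\sigma^2q)_+\le\frac{\operatorname{var}W}{16\sigma^2q}\le C.\qquad∎$$

### S2 | Proof of Lemma 1

Condition on $\mathcal U$, and write $d_{ab}=\|u_a-u_b\|_T$. We use the identities

$$\sum_aw_a\|u_a-u_w\|_T^2=\sum_aw_a\|u_a\|_T^2-\|u_w\|_T^2=\tfrac12\sum_{a,b}w_aw_bd_{ab}^2.$$

The first shows that $\Phi(w,b)$ is convex in $w$. The second, together with $Z_{ab}=-Z_{ba}$, shows that $\sum_bv_b\Phi(v,b)=0$ for every probability vector $v$. The minimax theorem now gives

$$\max_b\Phi(\hat w,b)=\max_v\min_w\sum_bv_b\Phi(w,b)\le0. \tag{S5}$$

Let $\zeta$ be the maximum of $|\operatorname{median}_{j\in B}\langle\xi_j,u_a-u_b\rangle_T|/d_{ab}$ over pairs of distinct candidates, with $\zeta=0$ if there is only one candidate. Expanding the squares in $Z_{ab}$ gives

$$\|u_a-\theta\|_T^2-\|u_b-\theta\|_T^2\le Z_{ab}+2\zeta d_{ab}.$$

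Also, $\|u_w-\theta\|_T^2=\sum_aw_a(\|u_a-\theta\|_T^2-\|u_a-u_w\|_T^2)$. Hence, by (S5), for every $b$,

$$\|u_{\hat w}-\theta\|_T^2-\|u_b-\theta\|_T^2\le\Phi(\hat w,b)+\sum_a\hat w_a\big(2\zeta d_{ab}-\tfrac12d_{ab}^2\big)\le2\zeta^2.$$

It remains to show that $\mathbb E\zeta^2\le8A^4\sigma^2/T$. For $N=1$, sum (S2) over the at most $A^2$ pairs.

For $N\ge3$, a median can exceed a level in absolute value only if at least $(N+1)/2$ of its arguments do. Independence, (S2) and a union bound give, for $z\ge4A^4$,

$$\mathbb P(\zeta^2>z\sigma^2/T)\le A^{2N}2^Nz^{-(N+1)/2}\le(4A^4/z)^{(N+1)/2}\le(4A^4/z)^2.$$

Integrating over $z$ proves the claim. ∎

### S3 | Proof of Lemma 2

The algorithm reads only the data of experts, and experts avoid $F$. The measure $\nu$ has total mass at most $n$. The kept balls are disjoint, and each has mass at least $\delta N/8$. This proves the first two assertions. If an expert exists, $\nu$ has total mass at least $N$, so the radii $r(u)$ are finite.

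**Step 1. Every expert loses at least $N/2$ rounds.** In round $j$, the winners have $p_j$-mass at most $\delta$. To see this, apply the definition of winning to the winner whose center is farthest from $X_j$. The total active weight is thus multiplied by at most $\delta/(2\delta)+1/2=1$.

By Lemma S1, the total initial weight is at most one, so no weight ever exceeds one. An expert with $w$ wins has final weight

$$\kappa^{-2N}2^{-N}\delta^{-w}=\delta^{N/2-w}.$$

Therefore $w\le N/2$. This step holds for all data.

**Step 2. A correct expert rarely loses to distant centers.** Fix an expert $S^*\subset\mathcal C_i$, with center $u^*$. Let $\mathcal F_j$ be generated by the data at locations that have the color of $S^*$ and labels smaller than $j$.

Let $j$ be in the tail of $S^*$. All experts active at $j$ have the color of $S^*$, and their heads precede $j$. Weights of experts of this color change only in rounds of this color. By induction over the rounds, $p_j$ and all active centers are $\mathcal F_j$-measurable. By (C5), $X_j$ is independent of $\mathcal F_j$.

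Fix $z\ge1$, and define $x>0$ by

$$x^2=16\|u^*-\theta\|_T^2+\frac{512z\sigma^2}{\delta T}.$$

This quantity is $\mathcal F_j$-measurable for every $j$ in the tail. Call round $j$ *sparse* if $p_j\{S:\|u_S-u^*\|_T\le x\}<\delta/2$.

Take an active center $u$ with $\|u-u^*\|_T>x$, and put $v=(u-u^*)/\|u-u^*\|_T$. If $\|X_j-u\|_T\le\|X_j-u^*\|_T$, then $\langle X_j-u^*,v\rangle_T\ge x/2$. Since $\|u^*-\theta\|_T\le x/4$, this implies $\langle\xi_j,v\rangle_T\ge x/4$. By (S2), that event has conditional probability at most $16\sigma^2/(Tx^2)$.

If $S^*$ loses a sparse round, the distant centers that are at least as close to $X_j$ as $u^*$ have $p_j$-mass greater than $\delta/2$. Markov's inequality gives

$$\mathbb P(\text{round }j\text{ is sparse and }S^*\text{ loses it}\mid\mathcal F_j)\le\frac{32\sigma^2}{\delta Tx^2}\le\frac1{16z}.$$

Take a union bound over subsets of the tail and condition successively. The probability that $S^*$ loses at least $N/4$ sparse rounds is then at most $2^N(16z)^{-N/4}=z^{-N/4}$.

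**Step 3. The list contains a center near $u^*$.** Outside the event just bounded, Step 1 shows that at least $N/4$ rounds of $S^*$ are not sparse. The ball of radius $x$ around $u^*$ then has $\nu$-mass at least $\delta N/8$, so $r(u^*)\le x$. Thus $\mathbb P\{r(u^*)>x\}\le z^{-N/4}\le z^{-2}$ for every $z\ge1$. Integration gives

$$\mathbb E\,r(u^*)^2\le16\,\mathbb E\|u^*-\theta\|_T^2+\frac{1024\sigma^2}{\delta T}.$$

Either $u^*$ is kept, or its ball meets a kept ball of radius at most $r(u^*)$. In both cases, the list has an element within $2r(u^*)$ of $u^*$. Applying (S3) to the head of $S^*$ completes the proof. ∎

### S4 | Proof of Theorem 1

**Step 1. Lemma 1 applies along any fixed chain in $\mathcal C_i$.** By downward induction on the length of a chain, the candidates at $(B_0,\dots,B_r)$ depend only on the data outside $F(B_0,\dots,B_r)$. Indeed, a child $\operatorname{Fit}(B_0,\dots,B_r,B)$ uses only $B$, which avoids this set, and data outside a larger excluded set. The pooled fits and the lists also avoid this set. By (C5), the candidates are therefore independent of the data on $B_r$.

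By Lemmas S1 and 2, the number of candidates is at most

$$1+2\kappa^{3^{r+1}}+\sum_{s:\,3^s\ge n\exp(-3^r)}\frac{8n}{\delta3^s}\le1+2\kappa^{3^{r+1}}+\frac{12}{\delta}\exp(3^r)\le A^{3^r},$$

where $A$ depends only on $\Delta$ and $D$. Hence Lemma 1 applies whenever $B_r\subset\mathcal C_i$, with a remainder $C/T$ that does not depend on $r$.

**Step 2. The risk of $\operatorname{Fit}(\{i\})$.** Write $m=m_i$, and suppose that $m\ge18\Lambda$. Let $N$ be the largest power of three with $2\Lambda N\le m$. Then $N\ge9$ and $N>m/(6\Lambda)$. Let $k$ be the least nonnegative integer with

$$3^k\ge\min\{N/3,\ T,\ \log(n/N)\}.$$

Then $3^{k+1}\le N$ and $k+1\le C\,\Gamma(m)$.

For any chain, $|F(B_0,\dots,B_r)|\le(D+1)3^{r+1}$. Lemma S1 therefore yields a nonrandom chain $(B_0,\dots,B_{k+1})$ inside $\mathcal C_i$. It also yields a member of $\mathcal B(2N)$ inside $\mathcal C_i\setminus F_k$, where $F_k=F(B_0,\dots,B_k)$.

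Consider the candidates at $(B_0,\dots,B_k)$.

- If $3^k\ge\log(n/N)$, they include $\mathcal L(N,F_k)$. By Lemma 2, their smallest squared error has expectation at most $C\psi(N)$.
- Otherwise, $3^{k+1}\ge\min(N,T)$, and they include $P_{B_{k+1}}$. By (S3), its risk is at most $C\psi\{\min(N,T)\}\le C\psi(N)$, because $\psi(T)\le2/T$.

Put $e_r=\mathbb E\|\operatorname{Fit}(B_0,\dots,B_r)-\theta\|_T^2$. Lemma 1 gives $e_k\le C\psi(N)$, and $e_r\le e_{r+1}+C/T$ for $r<k$. Consequently,

$$e_0\le C\psi(N)+Ck/T\le CR(m). \tag{S6}$$

**Step 3. The final projection.** The projection of $\theta$ onto the ball around $P_{\{i\}}$ is at distance $Y$ from $\theta$. Projection is nonexpansive, and the ball has diameter $2\tau_T$. Thus

$$\|\hat g_i-\theta\|_T\le\min\{\|\operatorname{Fit}(\{i\})-\theta\|_T,\ 2\tau_T\}+Y.$$

Use (S6) if $m\ge18\Lambda$, and use $\tau_T^2\le CR(m)$ otherwise. With Lemma S2, both cases give

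$$\mathbb E\|\hat g_i-\theta\|_T^2\le CR(m). \tag{S7}$$

**Step 4. Return to $L_2$.** Choose $u\in\mathbb H$ with $\|g_i-u\|_\infty\le CJ_*^{-d}\le CT^{-1/2}$. Then $\|\theta-u\|_T\le CT^{-1/2}$. On $\Omega$, the equivalence of the two norms gives

$$\|\hat g_i-g_i\|\le C\|\hat g_i-\theta\|_T+CT^{-1/2}.$$

Outside $\Omega$, the squared loss is at most $L^2$. The theorem follows from (S1) and (S7). ∎

### S5 | Proof of Theorem 2

**The tree.** Let $h$ be the largest integer such that

$$(2^{h+1}-1)(m+1)\le n,\qquad h\le T^{1/(4d+1)}.$$

Since $m\le n/6$, we have $h\ge1$. By maximality, either $h+1>T^{1/(4d+1)}$ or $h+3>\log_2(n/m)$. Hence $H_h=\sum_{s\le h}1/s\ge c\,\Gamma(m)$.

Take the complete binary tree of depth $h$ with root $i$, and label its vertices by sign strings $v$ of length $|v|\le h$. Attach a path of $m$ new locations to every vertex, and call it the *branch* of that vertex. Use any remaining locations to lengthen the branch of one leaf. The resulting tree has maximum degree at most four.

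**The term $\Gamma(m)/T$, and part 2.** Let $\phi_s(t)=\sqrt2\cos(2\pi st)$, and let $0<a\le1/10$. Define

$$G_v=\frac a{\sqrt T}\sum_{s=1}^{|v|}\frac{v_s}{\sqrt s}\,\phi_s.$$

These curves are distinct and have mean zero. Their derivatives of order at most $d$ are bounded by $\sqrt2(2\pi)^da\,h^{d+1/2}T^{-1/2}\le\sqrt2(2\pi)^da$. This is at most $L$ for small $a$.

Under $\mathbb P_0$, each vertex $v$ and its branch have the curve $G_v$. For a leaf $\gamma$, define $\mathbb P_\gamma$ by changing the curve to $G_\gamma$ at every vertex on the path from the root to $\gamma$, leaving all branches unchanged. In each configuration, every cluster is connected and contains a branch. All configurations therefore belong to $\Theta(\mathcal G,m)$. Under $\mathbb P_0$ we have $g_i=f_i=0$, whereas under $\mathbb P_\gamma$ we have $g_i=f_i$ and $\|f_i\|^2=a^2H_h/T$.

Let $\bar{\mathbb P}$ be the average of the $\mathbb P_\gamma$. Let $\Omega'$ be the event that

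$$|\langle\phi_s,\phi_{s'}\rangle_T-\mathbf 1\{s=s'\}|\le1/h\quad\text{for all }s,s'\le h.$$

By Chebyshev's inequality, $\Omega'$ fails with probability at most $4h^4/T\le4T^{-1/5}$. This is at most $1/4$ for $T\ge T_0$.

Condition on a design in $\Omega'$. Let $\gamma$ and $\gamma'$ be independent uniform leaves, and let $\ell$ be the length of their common prefix. Their paths share the vertices of depths $0,\dots,\ell$. The Gaussian likelihood ratio formula gives $1+\chi^2(\bar{\mathbb P},\mathbb P_0)=\mathbb E_{\gamma,\gamma'}\exp(a^2V)$, where

$$V=\sum_{r=0}^{\ell}\ \sum_{r<s,s'\le h}\frac{\gamma_s\gamma'_{s'}}{\sqrt{ss'}}\langle\phi_s,\phi_{s'}\rangle_T.$$

Since $(\sum_{s\le h}s^{-1/2})^2\le4h$, replacing the inner products by $\mathbf 1\{s=s'\}$ changes $V$ by at most $4(\ell+1)$. Therefore

$$V\le4(\ell+1)+\sum_{s\le h}\frac{\min(s,\ell+1)}s\gamma_s\gamma_s'\le5(\ell+1)+(\ell+1)\sum_{\ell+1<s\le h}\frac{\gamma_s\gamma_s'}s.$$

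Given $\ell$, the products in the last sum are independent uniform signs. Using $\cosh x\le e^{x^2/2}$ and $\sum_{s>\ell+1}s^{-2}\le1/(\ell+1)$, we obtain

$$\mathbb E(e^{a^2V}\mid\ell)\le\exp\{(5a^2+a^4/2)(\ell+1)\}\le e^{6a^2(\ell+1)}.$$

Since $\mathbb P(\ell\ge r)\le2^{-r}$, the variable $\ell+1$ is stochastically dominated by a geometric variable with parameter $1/2$. It follows that

$$1+\chi^2\le\frac{e^{6a^2}}{2-e^{6a^2}}\le\frac54.$$

The conditional total variation distance is at most $\sqrt{\chi^2}/2\le1/4$, so the unconditional distance is at most $1/2$. This proves part 2.

Now apply this bound to the test that rejects when $\|\tilde g\|\ge\tfrac12a(H_h/T)^{1/2}$. One of its two worst-case error probabilities is at least $1/4$. Every estimator therefore has maximal risk at least $a^2H_h/(16T)\ge c\,\Gamma(m)/T$.

**The pooled term.** Fix a smooth function $\varphi$ supported in $(0,1)$ with $\|\varphi\|=1$. For integers $N\ge1$ and $1\le J\le(NT)^{1/(2d+1)}$, define

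$$G^\omega(t)=a\Big(\frac J{NT}\Big)^{1/2}\sum_{j=1}^J\omega_j\varphi(Jt-j+1),\qquad\omega\in\{0,1\}^J.$$

For small $a$, these curves satisfy (C3) with $L/2$ in place of $L$. Place $G^\omega$ at $N$ locations, including $i$, and keep all other curves fixed. Changing one coordinate of $\omega$ gives Kullback–Leibler divergence $a^2/2$. Moreover, $\|G^\omega-G^{\omega'}\|^2$ equals $a^2/(NT)$ times the Hamming distance.

Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that, when neighboring hypotheses have bounded divergence, the minimax expected Hamming loss is at least a constant times $J$. Hence

$$\inf_{\tilde g}\max_\omega\mathbb E\|\tilde g-g_i\|^2\ge\frac{cJ}{NT}. \tag{S8}$$

On our tree, place $G^\omega$ on the root and its branch, so that $N=m+1$. Give the two remaining components the constant curves $L$ and $-L$. These configurations lie in $\Theta(\mathcal G,m)$. With $J=\lfloor(NT)^{1/(2d+1)}\rfloor$, the bound (S8) is at least $c(mT)^{-2d/(2d+1)}$. The larger of our two lower bounds is at least $cR(m)$, which proves part 1.

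**Part 3.** Take $N=1$, and let $J$ be the largest integer with $2^Jm\le n-1$ and $J\le T^{1/(2d+1)}$. Split the locations other than $i$ into $2^J$ fixed groups, each of size at least $m$, and assign one curve $G^\omega$ to each group. Let $g_i$ be any one of these curves. All clusters are connected in the complete graph, so (S8) gives the claim. ∎

### S6 | Proof of Corollary 1

On $\Omega$, since $1\in\mathbb H$,

$$|\hat\mu_i-\mu_i|\le\|\hat g_i-\theta\|_T+|\langle g_i,1\rangle_T-\mu_i|.$$

The last term has second moment at most $L^2/T$. Outside $\Omega$, the error is at most $L$. Part 1 follows from (S1) and (S7).

Together with Theorem 1, this shows that $\tilde f_i=\hat g_i-\hat\mu_i$ satisfies $\mathbb E\|\tilde f_i-f_i\|^2\le CR(m_i)$. In parts 2 and 3, a wrong decision implies $\|\tilde f_i-f_i\|\ge\lambda$, so Markov's inequality gives the probability bounds.

If $\|f_i\|\ge2\lambda$ and $\hat f_i=0$, then $\|f_i\|\le2\|\tilde f_i-f_i\|$. Thus $\|\hat f_i-f_i\|\le2\|\tilde f_i-f_i\|$ whenever $\|f_i\|\ge2\lambda$, which gives the risk bound in part 3.

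In part 4, either error implies $\|\hat g_i-g_i\|+\|\hat g_{i'}-g_{i'}\|\ge\lambda$. Theorem 1 and Markov's inequality complete the proof. ∎
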